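# Project and Forget with the Newest Constraints First: A Rate Independent of the Number of Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The Project and Forget algorithm of Sonthalia and Gilbert minimizes a Bregman function over an intersection of half-spaces supplied by an oracle. Its known rate applies to finite families, and only after the active constraints have been identified. We show that if new constraints are stored at the front of the list, then, for strictly feasible problems, the error after $k$ iterations is $O(k^{-1}\log^4k)$ however many constraints there are, even infinitely many. For quadratic objectives the bound is explicit and holds from the first iteration. It is optimal in $k$ up to logarithms, since two constraints already force an error of order $1/k$. The order matters. Sending returned constraints to the back gives the worst-case rate $k^{-1/2}$ up to logarithms, and an unrestricted order gives $1/\log k$. As an application, we obtain a polynomial iteration bound for metric nearness on any graph.

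## 1. Introduction

Fitting a metric to dissimilarities on the edges of a graph is a convex program with an inequality for every edge of every cycle. Sonthalia and Gilbert (2022) designed Project and Forget for such programs. Each iteration obtains some constraints from an oracle, makes one sweep of corrected Bregman projections through a stored list, and discards the constraints whose multipliers are zero. Their Theorem 1 states that, for a finite family, the iterates converge, with an asymptotically linear rate. The contraction factor in their proof tends to one as the list grows, and no bound is given on the time needed to reach the linear regime. The theorem therefore leaves open how many iterations are needed when the family is exponentially large.

One line of earlier work studies the underlying methods of Hildreth, Bregman and Dykstra on a fixed finite family; see Censor and Zenios (1997). Asymptotic linear rates are due to Iusem and De Pierro (1990) and Deutsch and Hundal (1994), and global ones to Wang and Lin (2014) and Pang (2017). Chambolle and Pock (2015) give an $O(1/k)$ bound, Necoara and Fercoq (2019) treat random orders, and Park (2027) characterizes the exact contraction factor. The constants in these results depend on the size of the family or on its error-bound constants. Hundal and Deutsch (1997) prove convergence of Dykstra's method for infinitely many sets.

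A second line uses different algorithms. Under linear regularity, Pang (2015) proves a dimension-free $O(1/k)$ rate for a generalization of Haugazeau's method, which merges all past constraints into one half-space and solves a two-constraint subproblem at each step. Project and Forget touches only one original constraint per step, so it benefits from sparse constraints. Our results concern this algorithm, and we make no claim of superiority over Haugazeau's method or cutting plane methods.

The usual analysis of a sweep applies the Cauchy–Schwarz inequality to its steps and loses a factor equal to the length of the list. Since the list can grow with $k$, this gives only $O(1/\log k)$. We avoid the loss by following each stored constraint through many sweeps. Our contributions are as follows.

1. We extend the convergence theorem to arbitrary strictly feasible families. For the newest-first order we prove an $O(k^{-1}\log^4k)$ rate that is independent of the number of constraints, for deterministic and random oracles (Theorem 1).
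2. We show that no order improves on $1/k$ in the worst case (Theorem 2).
3. We determine the worst-case rates for the newest-last order, up to logarithms, and for unrestricted orders (Theorems 3 and 4).
4. We give what is, to our knowledge, the first polynomial iteration bound for Project and Forget on metric nearness (Corollary 1).

## 2. Preliminaries

Throughout, $c$ denotes a positive absolute constant whose value may change.

### 2.1 Convex Programming

Let $H_i=\{x\in\mathbb R^d: s_i(x)\ge0\}$ be any family of half-spaces, where $s_i(x)=b_i-\langle a_i,x\rangle$ and $\|a_i\|=1$. We seek the minimizer $x^*$ of $f$ over $C=\bigcap_iH_i$. Write
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\qquad v(x)=\sup_i\operatorname{dist}(x,H_i).$$
The violation $v$ is 1-Lipschitz and is at most $\operatorname{dist}(\cdot,C)$. We make three standing assumptions.

- **(A1)** $f$ is a Bregman function with zone $S$, the hyperplanes $\partial H_i$ are strongly zone consistent, and $\nabla f(x^0)=0$ for some $x^0\in S$.
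- **(A2)** $f$ is strongly convex on bounded convex subsets of $\overline S$.
- **(A3)** There are $u\in\overline S$ and $r>0$ with $s_i(u)\ge r$ for all $i$.

Assumption (A1) is that of Sonthalia and Gilbert. We use it only as follows: $S$ is open and convex, $f$ is continuous on $\overline S$ and differentiable on $S$, the sublevel sets of $D_f$ in each argument are bounded, and the steps below are well defined and stay in $S$. Assumptions (A2) and (A3) are additional. Positive definite quadratics and the negative entropy satisfy (A2).

Fix $Z\ge r$ such that $f(u)-f(x^0)\le rZ$ and
$$\{x\in S: D_f(u,x)\le f(u)-f(x^0)\}\subseteq\mathbb B:=\{x:\|x-u\|\le Z\}.$$
Let $\mu$ be a strong convexity modulus of $f$ on the convex hull of $(\overline S\cap\mathbb B)\cup\{x^*\}$.

The *quadratic case* is $f(x)=\frac12\|x-x^0\|^2$, where $Z=\max\{r,\|u-x^0\|^2/r\}$ works. The algorithm commutes with linear changes of coordinates, so this case covers every positive definite quadratic.

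In iteration $k$ the oracle returns a set $Q_k$ of at most $R$ constraints. It may use the history $\mathcal F_{k-1}$ and randomness. Put $o_k=\max_{i\in Q_k}\operatorname{dist}(x^{k-1},H_i)$, with $o_k=0$ if $Q_k$ is empty.

**Property 1.** There is $\gamma\in(0,1]$ such that $\mathbb E[o_k\mid\mathcal F_{k-1}]\ge\gamma\,v(x^{k-1})$ for all $k$.

The deterministic oracles of Sonthalia and Gilbert satisfy
$$o_k\ge\phi(\operatorname{dist}(x^{k-1},C)),\tag{2.1}$$
where $\phi$ is continuous, nondecreasing and zero only at zero. If $\phi(t)=\gamma t$, then Property 1 holds. Their random oracles return each constraint with probability at least $\tau$, and so have Property 1 with $\gamma=\tau$.

### 2.2 Projections

A *state* is a point $x$ together with finitely supported multipliers $z\ge0$ such that $\nabla f(x)=-\sum_iz_ia_i$. We start from $(x^0,0)$.

To take a *step* on constraint $i$, find $\bar x\in\partial H_i$ and $\bar\xi\in\mathbb R$ with $\nabla f(\bar x)=\nabla f(x)-\bar\xi a_i$. Then set
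$$\xi=\max\{\bar\xi,-z_i\},\qquad z_i'=z_i+\xi,\qquad\nabla f(x')=\nabla f(x)-\xi a_i.$$
The new state satisfies
$$s_i(x')\ge0,\qquad z_i'\,s_i(x')=0.\tag{2.2}$$
The *length* of the step is $\|x'-x\|$. We measure error by the dual gap
$$\Delta(x,z)=f(x^*)-f(x)+\sum_iz_is_i(x).$$
The following facts are standard consequences of Lagrangian duality.

**Lemma 1.** *For every state reached from $(x^0,0)$:*

1. *a step on $i$ lowers $\Delta$ by $D_f(x',x)+z_is_i(x')\ge0$;*
2. *$D_f(x^*,x)\le\Delta(x,z)\le rZ$, $\ \sum_iz_i\le Z$, and $x\in\mathbb B$;*
3. *$\Delta(x,z)\le Zv(x)+\sum_iz_is_i(x)$.*

*Proof.* For $y\in\overline S$, the formula for $\nabla f(x)$ gives
$$f(y)-f(x^*)+\Delta(x,z)=D_f(y,x)+\sum_iz_is_i(y).\tag{2.3}$$
Take $y=x'$ and use (2.2) to obtain part 1. It follows that $\Delta\le f(x^*)-f(x^0)$, and the choices $y=x^*$ and $y=u$ give part 2.

For part 3, let $t=v(x)/(v(x)+r)$. The point $(1-t)x+tu$ is feasible, and $x^0$ minimizes $f$. Hence $f(x^*)\le f(x)+t(f(u)-f(x^0))\le f(x)+Zv(x)$. ∎

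## 3. Project and Forget: Newest Constraints First

### 3.1 Algorithm

**Algorithm 1.** Start from $(x^0,0)$ and an empty list. In iteration $k=1,2,\dots$:

1. **First pass.** Obtain $Q_k$ and take a step on each of its members, in any order.
2. **Insert.** Put the members of $Q_k$ that are not in the list at its front, in any order. The stored constraints keep their order.
3. **Sweep.** Take a step on every constraint in the list, from front to back.
4. **Forget.** Remove the constraints whose multipliers are zero.

Let $(x^k,z^k)$ be the resulting state and let $\Delta_k=\Delta(x^k,z^k)$.

A first pass followed by a sweep is the arrangement that Sonthalia and Gilbert use for metric nearness. They leave the order of the merged list unspecified, and we fix it. They also omit a new constraint whose multiplier is zero after the first pass. Our upper bounds hold with or without this omission.

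### 3.2 Convergence Analysis

Define
$$\varepsilon_k=\frac{R\,d^2Z^4}{\gamma^2r^2}\cdot\frac{\ln^4(2k)}{k}.$$

**Theorem 1.** *Run Algorithm 1 on a finite or infinite family, under (A1)–(A3) and Property 1.*

1. *With probability one, $\Delta_k\to0$ and $x^k\to x^*$. This also holds if Property 1 is replaced by (2.1).*
2. *In the quadratic case, for every $k\ge1$,*
$$\tfrac12\,\mathbb E\|x^k-x^*\|^2\le\mathbb E\Delta_k\le c\,\varepsilon_k.$$
3. *Suppose that $x^*\in S$ and that $f$ has a Lipschitz Hessian near $x^*$. Use coordinates in which $\nabla^2f(x^*)=I$. For every $\eta\in(0,1)$ there are $k_0$ and an event $\mathcal E$ of probability at least $1-\eta$ such that*
$$\mathbb E[D_f(x^*,x^k)\mathbf 1_{\mathcal E}]\le\mathbb E[\Delta_k\mathbf 1_{\mathcal E}]\le c\,\varepsilon_k\qquad(k\ge k_0).$$
*The index $k_0$ depends only on $f,x^*,u,r,Z,R,\gamma$ and $\eta$.*

For a deterministic run, the expectations and the event can be dropped. The bounds involve no Hoffman constant, no gap between active and inactive constraints, and no bound on the length of the list. For a finite family, the asymptotic linear rate of Sonthalia and Gilbert concerns the same run, so nothing is lost by choosing this order.

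**Remark 1.** To minimize over an intersection of closed convex sets $C_1,\dots,C_N$, take the family of all their supporting half-spaces. Let the oracle return the half-space determined by the Euclidean projection onto the farthest set. Then $R=\gamma=1$.

Up to logarithms, the dependence on $k$ for an arbitrary family is the same as for two constraints.

**Theorem 2.** *For every $k\ge1$ there is a quadratic instance with two constraints, $d=2$, $r=1/2$ and $Z=8$, on which every sequence of at most $4k$ steps ends with $\|x-x^*\|^2\ge1/(64k)$.*

Theorem 1 is proved in Sections 7.1–7.4, and Theorem 2 in Section 7.5.

## 4. Project and Forget: Other Orders

The *newest-last* variant changes only the Insert stage. New constraints go to the back of the list. Returned constraints that are already stored may stay in place or go to the back as well. Those sent to the back may be placed in any order.

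**Theorem 3.** *Consider the newest-last variant in the quadratic case. Assume Property 1, but require $|Q_k|\le R$ only for $k\ge2$.*

1. *For every $k\ge1$, $\ \mathbb E\Delta_k\le c\,Rd^2Z^2\gamma^{-2}\ln^2(2k)/\sqrt k$.*
2. *For every large $k$ there is a run with $d=3$, $r=1/2$, $Z=32$ and $R=\gamma=1$ such that $\|x^k-x^*\|^2\ge c/\sqrt k$. In this run the oracle returns exactly the violated constraints, and these go to the back.*

The proof of Theorem 1(2) does not use the size of $Q_1$ either. Hence the two orders are separated under identical hypotheses.

The general form of Project and Forget has no first pass, and sweeps the stored and returned constraints in an unspecified order. It can need exponentially many iterations.

**Theorem 4.**

1. *Suppose that each iteration takes one or two steps on each stored or returned constraint, in any order, before forgetting. Under Property 1,*
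$$\mathbb E\Delta_k\le\frac{\max\{72RZ^2/(\mu\gamma^2),\ rZ\}}{\ln(k+1)}.$$
2. *For every even $k$ there is a quadratic instance with $d=1$, $r=\gamma=1$, $Z=5$ and $R=2$ on which the general form, sweeping in alternating directions, has*
$$|x^k-x^*|=\frac1{8(1+\ln k)},\qquad\Delta_k\ge\frac1{16(1+\ln k)}.$$

## 5. Applications: Metric Constrained Problems

Given a graph $(V,E)$ and $x^0\in[0,1]^E$, metric nearness asks for the point closest to $x^0$ that satisfies $x_e\ge0$ and $x_e\le x(P)$. Here $e$ is any edge, $P$ is any other path joining its ends, and $x(P)$ is the total weight of $P$.

We use the shortest path oracle of Sonthalia and Gilbert, adjusted for negative coordinates. Compute shortest paths for the weights $x^+=\max(x,0)$. For each edge $e$, return $x_e\ge0$ if this is violated. If instead $x_e>x^+(P')$ for a shortest path $P'$ between its ends, return $x_e\le x(P')$.

**Corollary 1.** *With this oracle, Algorithm 1 satisfies $\|x^k-x^*\|^2\le c\,|V||E|^7\ln^4(2k)/k$ for all $k\ge1$. Its first $k$ iterations take $O(|E|k^2)$ steps.*

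*Proof.* We have $d=R=|E|$. At $u=(\frac12,\dots,\frac12)$, a cycle inequality with $q\ge3$ edges has slack $(q-2)/(2\sqrt q)\ge1/4$. We may therefore take $r=1/4$ and $Z=|E|$.

We claim that $\gamma=1/(2\sqrt{|V|})$ works. Let $v(x)>0$. The claim is clear if some $x_e\le-\gamma v(x)$. Otherwise the most violated constraint is a cycle inequality, with $x_e-x(P)=v(x)\sqrt q$ and $q\le|V|$. Then
$$x_e-x(P')\ge x_e-x^+(P')\ge x_e-x^+(P)\ge v(x)(\sqrt q-q\gamma)\ge v(x)/2.$$
So the inequality for $e$ and $P'$ is returned, and its distance from $x$ is at least $\gamma v(x)$. Now apply Theorem 1(2). ∎

## 6. Conclusion and Future Work

With the newest constraints first, Project and Forget has a nearly optimal worst-case rate in $k$ that does not depend on the number of constraints. Three questions remain. We do not know whether the logarithms and the factor $d^2$ are necessary, and the exponents in Corollary 1 are too large to explain practical running times. For nonquadratic objectives, our $k_0$ can be exponential in the other parameters. Finally, we do not know whether Theorem 3(1) is sharp when stored constraints are never moved.

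## 7. Proofs

### 7.1 Proof of part 1 of Theorems 1 and 4

Let $\ell_k$ be the total length of the steps in iteration $k$. There are at most $2Rk$ of them, so Lemma 1(1) gives
$$\ell_k^2\le\frac{4Rk}{\mu}(\Delta_{k-1}-\Delta_k).\tag{7.1}$$
By (2.2), we have $o_k\le\ell_k$, and $s_i(x^k)\le\ell_k$ whenever $z_i^k>0$. Lemma 1(3) then gives
$$\Delta_k\le Zv(x^{k-1})+2Z\ell_k.\tag{7.2}$$

Assume Property 1 and put $\delta_k=\mathbb E\Delta_k$. Then $\delta_k\le3Z\gamma^{-1}\mathbb E\ell_k$, so
$$\delta_k^2\le Ak(\delta_{k-1}-\delta_k),\qquad A=36RZ^2/(\mu\gamma^2).$$
Suppose $\delta_k>0$. If $\delta_k\ge\delta_{k-1}/2$, then $1/\delta_k-1/\delta_{k-1}\ge1/(2Ak)$. Otherwise this difference is at least $1/\delta_{k-1}\ge1/(rZ)$. Summing proves Theorem 4(1). Since $\Delta_k$ is nonincreasing, it tends to zero almost surely.

Assume (2.1) instead. By (7.1), $\sum_k\ell_k^2/k<\infty$, so $\ell_k\to0$ along a subsequence. Since $\phi(v(x^{k-1}))\le\ell_k$, inequality (7.2) and monotonicity give $\Delta_k\to0$.

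In both cases $\frac\mu2\|x^k-x^*\|^2\le\Delta_k\to0$. ∎

### 7.2 A Volume Lemma

The next lemma is a form of the known bound on sums of online $\ell_1$ sensitivities (Braverman et al., 2018; Woodruff and Yasuda, 2022). We include a proof of the version we need.

**Lemma 2.** *Let $x_1,\dots,x_n\in\mathbb B$, $N\subseteq\{1,\dots,n\}$ and $B\ge0$. For each $k\in N$, let $i_k$ be a constraint whose hyperplane meets $\mathbb B$, and let $0\le\tau_k\le|s_{i_k}(x_k)|$. Suppose that*
$$\tau_k+\sum_{l<k}|s_{i_k}(x_l)|\le B\qquad(k\in N).$$
*Then, for every $\lambda>0$,*
$$\sum_{k\in N}\tau_k\le(d+1)(B+\lambda)\ln(1+2nZ/\lambda).$$

*Proof.* In $\mathbb R^{d+1}$, put $\tilde x_l=(x_l-u,Z)$ and $\psi_k=(-a_{i_k},s_{i_k}(u)/Z)$. Then $s_{i_k}(x_l)=\langle\psi_k,\tilde x_l\rangle$, $\|\tilde x_l\|\le\sqrt2Z$ and $\|\psi_k\|\le\sqrt2$. Let $K_0$ be the ball of radius $\lambda/\sqrt2$ about the origin, and let $K_k=K_{k-1}+[-\tilde x_k,\tilde x_k]$.

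Fix $k\in N$. On $K_{k-1}$ we have $|\langle\psi_k,\cdot\rangle|\le h:=B+\lambda-\tau_k$. Thus every chord $[y,y+t\tilde x_k]$ of $K_{k-1}$ has $t\tau_k\le2h$. Passing to $K_k$ replaces $t$ by $t+2$ in each such chord. By Fubini's theorem,
$$\ln\frac{\operatorname{vol}K_k}{\operatorname{vol}K_{k-1}}\ge\ln\Big(1+\frac{\tau_k}h\Big)\ge\frac{\tau_k}{B+\lambda}.$$
The volumes increase with $k$, and $K_n\subseteq(1+2nZ/\lambda)K_0$. Summing gives the result. ∎

### 7.3 The Slack of Stored Constraints

We now consider Algorithm 1. Treat each stay of a constraint in the list as a separate *entry*. Let $\operatorname{in}(i)$ be the iteration in which entry $i$ is inserted. Its multiplier is zero before that iteration and after its removal. Write $j\preceq i$ if $j=i$, if $\operatorname{in}(j)>\operatorname{in}(i)$, or if $j$ is inserted ahead of $i$ in the same iteration. Every sweep follows this order.

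Let $(\hat x^k,\hat z^k)$ be the state at the start of sweep $k$. For an entry $i$ in that sweep, let $y_i^k$ be the point just after its step, and put
$$t_i^k=\langle a_i,y_i^k-\hat x^k\rangle=s_i(\hat x^k)-s_i(y_i^k).$$
Define
$$\nu_k=v(\hat x^k),\qquad\tau_k=\max\{0,\max_it_i^k\},\qquad\sigma_k=\nu_k+\tau_k.$$
By (2.2),
$$t_i^k\le s_i(\hat x^k),\qquad\text{and}\qquad t_i^k=s_i(\hat x^k)\ge-\nu_k\ \text{ if }z_i^k>0.\tag{7.3}$$
The effects of the first pass and of the nonlinearity of $\nabla f$ are measured by
$$\pi_k=\|\hat z^k-z^{k-1}\|_1,\qquad e_k=\max_i\big\|(y_i^k-\hat x^k)-(\nabla f(y_i^k)-\nabla f(\hat x^k))\big\|.$$
Maxima over an empty sweep are zero. For an interval $J$ of iterations, put $G(J)=\sum_{k\in J}(\nu_k+\pi_k+e_k)$. Finally, let $\zeta=Z/r\ge1$ and
$$A_w=7(d+1)\,\zeta\,(2+\log_2w)\ln(1+2w^2).$$

**Proposition 1.** *We have $\Delta_k\le Z\sigma_k$. If $W$ is an interval of $w=2^q$ iterations, then*
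$$\sum_{k\in W}\sigma_k\le A_w\,(Z+G(W)).$$

*Proof.* There are four steps.

**Step 1. The gap is at most $Z\sigma_k$.** By Lemma 1(1), the sweep lowers the gap by at least $\sum_i\hat z_i^ks_i(y_i^k)$. Applying Lemma 1(3) at $(\hat x^k,\hat z^k)$ gives
$$\Delta_k\le Z\nu_k+\sum_i\hat z_i^kt_i^k\le Z\sigma_k.$$

**Step 2. The slack of an entry telescopes.** Put $h_i^k=\sum_{j\preceq i}z_j^ka_j$, so that $\|h_i^k\|\le Z$. If $i$ is in sweep $l$, then
$$\nabla f(y_i^l)-\nabla f(\hat x^l)=-\sum_{j\preceq i}(z_j^l-\hat z_j^l)a_j.$$
Hence $|t_i^l+\langle a_i,h_i^l-h_i^{l-1}\rangle|\le\pi_l+e_l$. If $i$ is in sweep $k$ and $\operatorname{in}(i)\le p\le k$, summing gives
$$\Big|\sum_{l=p}^kt_i^l+\langle a_i,h_i^k-h_i^{p-1}\rangle\Big|\le\sum_{l=p}^k(\pi_l+e_l).\tag{7.4}$$
For $p\le l<k$ the entry was not forgotten, so $z_i^l>0$. By (7.3), $|s_i(\hat x^l)|\le t_i^l+2\nu_l$. Therefore
$$t_i^k+\sum_{l=p}^{k-1}|s_i(\hat x^l)|\le\|h_i^k\|+\|h_i^{p-1}\|+2G([p,k]).\tag{7.5}$$

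**Step 3. Slack since insertion is controlled by $G$ alone.** Suppose that $t_i^k=\tau_k$. Take $p=\operatorname{in}(i)$ and write $G=G([p,k])$. We claim that
$$\tau_k+\sum_{l=p}^{k-1}|s_i(\hat x^l)|\le7\zeta G.\tag{7.6}$$

Let $j\preceq i$. Because new entries go to the front, $\operatorname{in}(j)\ge p$ and $h_j^{\operatorname{in}(j)-1}=0$. If $z_j^k>0$, then (7.3) and (7.4), applied to $j$ from its insertion, give $\langle a_j,h_j^k\rangle\le G$.

Put $h=h_i^k$ and $M=\sum_{j\preceq i}z_j^k$. Summing along the list gives
$$\|h\|^2=\sum_{j\preceq i}\big(\|h_j^k\|^2-\|h_j^k-z_j^ka_j\|^2\big)\le2\sum_{j\preceq i}z_j^k\langle a_j,h_j^k\rangle\le2MG.$$
By (7.5), $\tau_k\le\|h\|+2G$. Strict feasibility and (7.3) now give
$$rM\le\sum_{j\preceq i}z_j^ks_j(u)=\sum_{j\preceq i}z_j^ks_j(\hat x^k)+\langle h,\hat x^k-u\rangle\le Z\tau_k+Z\|h\|\le2Z(\|h\|+G).$$
Thus $\|h\|^2\le4\zeta G(\|h\|+G)$, which implies $\|h\|\le5\zeta G$. Substituting in (7.5) proves (7.6).

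**Step 4. Summing over $W$.** For each $k\in W$ with $\tau_k>0$, choose $i_k$ with $t_{i_k}^k=\tau_k$. If $\operatorname{in}(i_k)<k$, the entry has had a positive multiplier, so its hyperplane meets $\mathbb B$. We use Lemma 2 with $\lambda=Z/w$, and write $\Lambda=(d+1)\ln(1+2w^2)\ge1$.

*Case 1: $i_k$ was inserted before $W$.* Apply (7.5) with $p=\min W$. Lemma 2 then applies on $W$ with $B=2Z+2G(W)$. These $\tau_k$ sum to at most $\Lambda(2Z+2G(W)+Z/w)$.

*Case 2: $\operatorname{in}(i_k)=k$.* By (7.6), these $\tau_k$ sum to at most $7\zeta G(W)$.

*Case 3: $\min W\le\operatorname{in}(i_k)<k$.* Bisect $W$ repeatedly, and assign $k$ to the smallest resulting interval $J$ that contains both $\operatorname{in}(i_k)$ and $k$. Then $\operatorname{in}(i_k)$ lies in the left half of $J$ and $k$ lies in the right half. By (7.6), Lemma 2 applies on the right half with $B=7\zeta G(J)$. The $\tau_k$ assigned to $J$ therefore sum to at most $\Lambda(7\zeta G(J)+Z/w)$. There are $w-1$ possible intervals $J$, and they form $q$ partitions of $W$. This case contributes at most $\Lambda(7\zeta qG(W)+(w-1)Z/w)$.

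Adding the three cases and $\sum_{k\in W}\nu_k\le G(W)$ gives
$$\sum_{k\in W}\sigma_k\le\Lambda\big(3Z+(7\zeta(q+1)+3)G(W)\big)\le A_w(Z+G(W)).\qquad∎$$

### 7.4 Proof of parts 2 and 3 of Theorem 1

Choose $\kappa$ such that $\|\nabla^2f(y)-I\|\le\kappa\|y-x^*\|$ near $x^*$. Let $n$ be a power of two, and suppose that $\Delta_n\le\epsilon_0$. In the quadratic case take $\kappa=0$ and $\epsilon_0=\infty$. Otherwise $\epsilon_0>0$ will be chosen small, depending only on the parameters listed in the theorem.

All points visited after iteration $n$ lie in the ball of radius $\sqrt{2\Delta_n/\mu}$ about $x^*$. For small $\epsilon_0$ this ball lies in $S$, and on it
$$\|\nabla^2f-I\|\le\theta:=\kappa\sqrt{2\Delta_n/\mu}\le\tfrac12.$$
There $D_f(y,y')\ge\frac14\|y-y'\|^2$. A step of length $\ell$ therefore lowers $\Delta$ by at least $\ell^2/4$, and it changes a multiplier by at most $2\ell$. In Steps 1–3, all sums run over $n<k\le2n$.

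**Step 1. The first passes are short.** Let $\ell_k'$ be the total length of the first pass in iteration $k$. These passes contain at most $Rn$ steps, so $\sum\ell_k'\le2\sqrt{Rn\Delta_n}$. Also $\pi_k\le2\ell_k'$, $\ \nu_k\le v(x^{k-1})+\ell_k'$, and $o_k\le\ell_k'$. Put $G_0=\sum(\nu_k+\pi_k)$. Property 1 gives
$$\mathbb E[G_0\mid\mathcal F_n]\le8\gamma^{-1}\sqrt{Rn\Delta_n}.\tag{7.7}$$

**Step 2. The nonlinear error.** In the quadratic case $e_k=0$, and this step is not needed. Consider a step $y\to y'$ on entry $i$ in sweep $k$, with increment $\xi$. The three-point identity for $D_f$ reads
$$D_f(\hat x^k,y')=D_f(\hat x^k,y)-D_f(y',y)-\xi t_i^k.$$
If $\xi\le0$, then $-\xi t_i^k\le|\xi|\tau_k$. If $\xi>0$, then $z_i^k>0$, and (7.3) gives $-\xi t_i^k\le\xi\nu_k$. Summing from the start of the sweep yields $D_f(\hat x^k,y_i^k)\le2\ell_k\sigma_k$. Hence
$$e_k\le\theta\max_i\|y_i^k-\hat x^k\|\le3\theta\sqrt{\ell_k\sigma_k}.$$
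Iterations $n+1,\dots,2n$ contain at most $4Rn^2$ steps, so $L:=\sum\ell_k\le4n\sqrt{R\Delta_n}$.

**Step 3. A recursion.** Let $w\le n$ be a power of two determined by $\mathcal F_n$. Split the iterations $n+1,\dots,2n$ into intervals of length $w$. With $\Sigma=\sum\sigma_k$, Proposition 1 gives
$$\Sigma\le A_w\big(Zn/w+G_0+3\theta\sqrt{L\Sigma}\big).$$
Consequently $\Sigma\le2A_w(Zn/w+G_0)+9A_w^2\theta^2L$. Since $n\Delta_{2n}\le Z\Sigma$, inequality (7.7) yields
$$\mathbb E[\Delta_{2n}\mid\mathcal F_n]\le\frac{2Z^2A_w}{w}+\frac{16ZA_w}{\gamma}\sqrt{\frac{R\Delta_n}{n}}+\frac{72Z\kappa^2\sqrt R}{\mu}A_w^2\Delta_n^{3/2}.$$
The middle term is at most $\Delta_n/8+512RZ^2A_n^2/(\gamma^2n)$.

In the quadratic case take $w=n$. Otherwise we may assume $0<\Delta_n\le1/2$. Take $w=\min\{n,w'\}$, where $w'$ is the least power of two with $w'\ge\Delta_n^{-2}$. Then
$$A_w\le A_{w'}\le c\,d\,\zeta\ln^2(1/\Delta_n),\qquad\frac{A_w}w\le\frac{A_n}n+A_{w'}\Delta_n^2.$$
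If $\epsilon_0$ is small enough, the first and last terms therefore total at most $2Z^2A_n/n+\Delta_n/8$. In both cases,
$$\mathbb E[\Delta_{2n}\mid\mathcal F_n]\le\frac{\Delta_n}4+\frac{\Gamma_n}n,\qquad\Gamma_n=\frac{514RZ^2A_n^2}{\gamma^2}.\tag{7.8}$$

**Step 4. Solving the recursion.** In the quadratic case let $n_0=1$. Otherwise use Theorem 4(1) to choose a power of two $n_0$ with $\mathbb E\Delta_{n_0}\le\eta\epsilon_0$. Put $\mathcal E=\{\Delta_{n_0}\le\epsilon_0\}$. This event is certain in the quadratic case, and otherwise has probability at least $1-\eta$ by Markov's inequality.

For powers of two $n\ge n_0$, let $X_n=n\,\mathbb E[\Delta_n\mathbf 1_{\mathcal E}]$. By (7.8), $X_{2n}\le X_n/2+2\Gamma_n$. Since $\Gamma_n$ increases and $X_{n_0}\le n_0Z^2$, induction gives
$$X_n\le n_0^2Z^2/n+4\Gamma_n.$$
Thus $X_n\le5\Gamma_n$ for $n\ge k_0:=n_0^2$. For any $k\ge k_0$, monotonicity gives $\mathbb E[\Delta_k\mathbf 1_{\mathcal E}]\le10\Gamma_k/k\le c\,\varepsilon_k$. Lemma 1(2) completes the proof. ∎

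### 7.5 Proof of Theorem 2

Choose an acute angle $\alpha$ with $\sin^2\alpha=1/(16k)$. Let $a_\pm=(\pm\sin\alpha,\cos\alpha)$, $b_\pm=0$, $x^0=(0,1)$ and $u=(0,-1)$. The point $x^0$ is a positive combination of the normals, so $x^*=0$.

A step sets $z_\pm=\max\{0,\cos\alpha-z_\mp\cos2\alpha\}$. By induction this value lies in $(0,\cos\alpha]$, so every step is the orthogonal projection onto a boundary line. The first step gives $\|x\|=\sin\alpha$. Each later step multiplies $\|x\|$ by $1$ or by $\cos2\alpha=1-1/(8k)$. After at most $4k$ steps, $\|x\|\ge\frac12\sin\alpha$. ∎

### 7.6 Proof of Theorem 3

**Part 1.** Fix an interval $W$ of $w$ iterations that does not contain the first. Call a constraint *recent* if it is returned during $W$. There are at most $Rw$ recent constraints. Let $V_k$ be the total length of the steps on them in iteration $k$. Put $V=\sum_{k\in W}V_k$ and $G'=\sum_{k\in W}v(x^k)$.

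Let $k\in W$ and $z_i^k>0$. Then
$$s_i(x^k)=\Big\langle a_i,\sum_{j\text{ behind }i}\xi_j^ka_j\Big\rangle,$$
where $\xi_j^k$ is the increment of $z_j$ in sweep $k$. If $i$ has already been sent to the back during $W$, every constraint behind it is recent, so $s_i(x^k)\le V_k$.

Otherwise $i$ has kept its place since before $W$. The nonrecent constraints behind it stay there until they are forgotten, and no others join them. Their multipliers change only in sweeps, so their increments telescope. Therefore
$$\sum_{l\in W,\ l\le k}|s_i(x^l)|\le2Z+V+2G'.$$
For each $k$, choose a stored constraint of largest slack at $x^k$. Apply Lemma 2 with $\lambda=Z$ to the indices $k$ for which this constraint has kept its place. With Lemma 1(3), we obtain
$$\sum_{k\in W}\Delta_k\le3Z(d+1)\ln(1+2w)\,(Z+V+G').$$

Let $n$ and $w\in[\sqrt n/2,\sqrt n]$ be powers of two. Sum this inequality over a partition of the iterations $n+1,\dots,2n$. At most $2Rwn$ steps are on recent constraints, so the terms $V$ total at most $2\sqrt{Rwn\Delta_n}$. By Property 1, applied to iterations $n+2,\dots,2n+1$, the terms $G'$ have total conditional expectation at most $\gamma^{-1}\sqrt{2Rn\Delta_n}$. Hence
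$$\mathbb E[\Delta_{2n}\mid\mathcal F_n]\le3Z(d+1)\ln(1+2w)\Big(\frac Zw+\frac4\gamma\sqrt{\frac{Rw\Delta_n}n}\Big)\le\frac{\Delta_n}4+\frac{cRd^2Z^2\ln^2(2n)}{\gamma^2\sqrt n}.$$
Induction from $\Delta_1\le Z^2$, followed by monotonicity, proves part 1.

**Part 2.** We make the iterate circle a nearly flat cone, crossing one facet per iteration.

**Step 1. The cone.** Let $m$ be large, and put $\omega=2\pi/m$, $\omega'=2\pi/(m+1)$ and $\chi=\cos\omega'-\cos\omega\asymp m^{-3}$. On $[0,1]$, the function
$$2\cos\omega+t-2\sqrt{1-t}\cos\omega'$$
lies between $t-2\chi$ and $3t-2\chi$. It therefore has a root $t\asymp m^{-3}$. Define an acute angle $\alpha$ by $\sin^2\alpha=t/(1-\cos\omega)\asymp1/m$.

Let $U$ be the rotation by $\omega$ about the third axis. Put $a_j=U^j(\sin\alpha,0,\cos\alpha)$ and $H_j=\{x:\langle a_j,x\rangle\le0\}$, with indices modulo $m$. Let $P_j$ be the orthogonal projection onto $a_j^\perp$.

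In the orthonormal basis $(\cos\alpha,0,-\sin\alpha)$, $(0,1,0)$ of $a_0^\perp$, the nonexpansive map $M=P_0U^{-1}$ has matrix
$$\begin{pmatrix}\cos\omega+t&\cos\alpha\sin\omega\\-\cos\alpha\sin\omega&\cos\omega\end{pmatrix}.$$
Its determinant is $1-t$ and its trace is $2\sqrt{1-t}\cos\omega'$, so its eigenvalues are $\sqrt{1-t}\,e^{\pm\mathrm i\omega'}$. Thus
$$M^{m+1}=\lambda I,\qquad\lambda=(1-t)^{(m+1)/2}=1-O(m^{-2}).$$
Moreover, $M$ differs from the rotation by $-\omega$ by $O(m^{-2})$. For large $m$ this gives
$$\|(I-M^m)^{-1}\|=\|M(M-\lambda I)^{-1}\|\le m.$$

**Step 2. The orbit.** Put $\rho=1/(4m^2\sqrt{2t})\asymp m^{-1/2}$ and $y_0=\rho(\cos\alpha,0,-\sin\alpha)$. Then
$$\langle a_j,y_0\rangle=\rho\sin\alpha\cos\alpha\,(\cos j\omega-1)\le0.$$
For $j\ge1$ define
$$y_j=P_jy_{j-1}=U^jM^jy_0,\qquad\xi_j=\langle a_j,y_{j-1}\rangle=\langle a_1-a_0,M^{j-1}y_0\rangle.$$
Since $\|a_1-a_0\|=\sqrt{2t}$, summing a geometric series gives
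$$|\xi_j+\xi_{j+m}+\dots+\xi_{j+pm}|\le\sqrt{2t}\cdot2m\rho=\frac1{2m}\qquad(p\ge0).\tag{7.9}$$

**Step 3. The first iteration.** For $0\le j\le m$ let $p_j=y_0+a_0+\frac1m\sum_{i=j+1}^ma_i$, and take $x^0=p_0$. Add the redundant constraints
$$H_j'=\{x:\langle a_j,x\rangle\le\langle a_j,p_j\rangle\},\qquad1\le j\le m.$$
For large $m$ we have $\langle a_i,a_j\rangle\ge3/4$ for all $i,j$, and $\rho\le1/8$. Hence $\langle a_j,p_j\rangle\ge1/2$, and $x^0$ violates all $2m$ constraints. We may take $u=(0,0,-1)$, $r=1/2$ and $Z=32$.

In the first pass, step on $H_1',\dots,H_m'$, then on $H_m$, and then on the rest. The point visits $p_1,\dots,p_m$ and stops at $y_0$. Each $H_j'$ receives multiplier $1/m$, and $H_m$ receives multiplier $1$.

Store the constraints in the order $H_1',H_1,\dots,H_m',H_m$. In the sweep, the step on $H_j'$ releases its whole multiplier and moves $y_{j-1}$ to $y_{j-1}+a_j/m$. The step on $H_j$ then adds $1/m+\xi_j$ to its own multiplier and lands on $y_j$. Thus $x^1=y_m$, and the list becomes $H_1,\dots,H_m$.

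By (7.9), further steps in cyclic order keep these multipliers positive. Such steps therefore follow the orbit $(y_j)$.

**Step 4. Later iterations.** Suppose that $x^k=y_{k(m+1)-1}$ and that the list is $H_k,\dots,H_{k+m-1}$. Since $P_kx^k=\lambda^kU^ky_0$, we can write $x^k=\lambda^kU^ky_0+\xi a_k$. The identity $\langle a_{k-1},x^k\rangle=0$ forces $\xi>0$.

The first two coordinates of $x^k$ thus form a positive multiple of $(\cos k\omega,\sin k\omega)$. So $\langle a_j,x^k\rangle$ increases strictly with $\cos((j-k)\omega)$, and it vanishes at $j=k-1$. Also $\|x^k\|\le\rho$, so every $H_j'$ is satisfied. It follows that $H_k$ is the only violated constraint.

The next iteration steps on $H_k$, moves it to the back, and sweeps $H_{k+1},\dots,H_{k+m}$. These are the next $m+1$ steps of the orbit, which completes the induction.

Since $x^k\to0$, part 1 gives $x^*=0$. Finally, $\|x^k\|\ge\lambda^k\rho$. Choosing $m=\lceil\sqrt k\rceil$ gives $\|x^k\|^2\ge c/\sqrt k$. ∎

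### 7.7 Proof of part 2 of Theorem 4

Let $\beta=1/(8(1+\ln k))$, $x^0=1+\beta$ and $u=-1$. Put $T_1=\{0,1\}$, and obtain $T_{j+1}$ by bisecting the leftmost of the longest gaps of $T_j$. The gaps of $T_j$ are nondecreasing from left to right and are at most $2/j$. Hence the gaps between the *levels* $\beta t^2$, $t\in T_j$, increase strictly and are at most $4\beta/j$. The constraints are $x\le\beta t^2$ for $t\in T_{k/2}$, so $x^*=0$.

In iteration 1 the oracle returns the levels $0$ and $\beta$. In iteration $2j-1$, for $j\ge2$, it returns $0$ and the new level of $T_j$. In even iterations it returns nothing. We sweep downward in odd iterations and upward in even ones.

We show by induction that odd iterations end at $0$, that even iterations end at $\beta$, and that nothing is forgotten. The first step gives the top level multiplier $1$. In a downward sweep, the multiplier of each level below the top gains the gap above that level. In the following upward sweep, the multiplier of each level above the bottom loses the gap below it. An interior multiplier thus loses less than it has just gained. After iteration $2j\le k$, the top multiplier is still at least $1-4\beta(1+\ln j)\ge1/2$. This completes the induction.

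The oracle returns the most violated constraint whenever there is one, so $\gamma=1$. Finally $x^k=\beta$, and (2.3) with $y=x^*$ gives $\Delta_k\ge\beta/2$. ∎
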